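# Short Proofs of Lemaire's Theorems on Diagonally Stationary Sequences

Claude

*Autonomous unpublished manuscript*

Let $f, f^n$ be proper closed convex functions on a normed space, with $\partial f^n$ approaching $\partial f$ on bounded sets. For bounded diagonally stationary sequences, Lemaire proved an error estimate when $f$ is suitably conditioned, and norm convergence when the space is complete, $f$ is well posed and the sequence is quasi Fejér monotone. We derive both from one inequality, adding only the usual Cauchy argument for the second. We also replace the four-part proof of his theorem on penalization under Slater's condition by a single comparison of proximal points, which gives explicit constants.

*Keywords:* conditioning, diagonal stationarity, error estimate, Fejér monotonicity, penalization, well-posedness.

*Mathematics Subject Classification:* 90C25, 65K10.

## 1. Introduction

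Let $f$ be a proper closed convex function with non empty optimal set $S$. A method that replaces $f$ at step $n$ by an approximation $f^n$ typically produces points $x_n$ and subgradients $x_n^\star\in\partial f^n(x_n)$ tending to $0$. Lemaire [5] established two main results on bounded sequences of this kind: an estimate of $d(x_n,S)$ ([5], proposition 3.3), and norm convergence to a minimizer under well-posedness and quasi Fejér monotonicity ([5], theorem 5.3 and proposition 5.7). The longest proof in [5] is that of theorem 4.4, which makes the estimate applicable to penalty methods. We prove all these statements in full, without using any result of [5].

The first simplification is to test the graph of $\partial f$ with the function
$$\min\{d(x,S)-t,\ a-\|x^\star\|_\star\}.$$
This function is 1-Lipschitz, and for suitable $t$ and $a$ it is non positive on the graph. It is therefore at most the distance to the graph. Three choices of $t$ then give the error estimate, finite termination and $d(x_n,S)\to0$. In [5] each of these requires auxiliary points on the graph, and the last also relies on a characterization of well-posedness proved elsewhere. Neither is needed here. The final step from $d(x_n,S)\to 0$ to norm convergence is already a short Cauchy argument in [5], and we keep it.

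The second simplification concerns penalization. The proof in [5] treats two penalties and two excesses separately. It uses an error bound for the constraints, the existence and boundedness of Kuhn-Tucker vectors, $\epsilon$-subdifferentials and the Brøndsted-Rockafellar theorem. We match the points of the two graphs that have the same sum $x+x^\star$. One convexity inequality then settles all four cases, with none of these tools.

The ingredients have precedents. That growth of a convex function bounds its subgradients from below is well known; see Cornejo, Jourani and Zălinescu [2] and [9, section 3.10]. Royset [8] estimates solutions of generalized equations through distances between graphs. Kohlenbach, López-Acedo and Nicolae [4] obtain rates for Fejér monotone sequences from moduli of regularity. The parametrization by $x+x^\star$ is due to Minty [6] and Moreau [7], and it serves to compare graphs in [1] and [3]. Moving towards a Slater point is the device of Zangwill's exact penalty theorem [10], and also of [5], lemma 4.1. Our contribution is to combine these ideas into shorter proofs.

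Section 2 fixes the notation. Sections 3, 4 and 5 treat the error estimate, penalization and norm convergence. Section 5 does not depend on section 4.

## 2. Notation and definitions

Let $X$ be a real normed space with dual $X^\star$, and let $f,f^n$ be proper closed convex functions on $X$. Put $S:=\operatorname{Argmin}f$. We identify a subdifferential with its graph in $X\times X^\star$, normed by $\max\{\|x\|,\|x^\star\|_\star\}$. For subsets $A,B$ of this product, $A_\rho$ is the set of points of $A$ of norm at most $\rho$, and
$$e_\rho(A,B):=\sup_{p\in A_\rho}d(p,B),\qquad \operatorname{haus}_\rho(A,B):=\max\{e_\rho(A,B),e_\rho(B,A)\},$$
an empty supremum being $0$.

**Definition 2.1.** A sequence $\{x_n\}$ is *diagonally stationary* ($\{f^n\}$-DS) if there are $x_n^\star\in\partial f^n(x_n)$ with $\|x_n^\star\|_\star\to0$.

**Definition 2.2.** Suppose $S\ne\emptyset$. The function $f$ is *conditioned* by $\psi:\mathbb R_+\to[0,+\infty]$, where $\psi(0)=0$, if
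$$f(x)\ge\min f+\psi(d(x,S))\qquad\forall x\in X.$$
We then write $\varphi(t):=\psi(t)/t$ for $t>0$, and $\varphi(0):=0$. The function $f$ is *well posed* if $f(z_n)\to\min f$ implies $d(z_n,S)\to0$.

## 3. The error estimate and finite termination

In this section $S\neq\emptyset$.

**Lemma 3.1.** *Let $t>0$ and $a\in\mathbb R$ be such that $f(z)\ge\min f+at$ whenever $d(z,S)=t$. Then, for all $(x,x^\star)\in X\times X^\star$,*
$$\min\{d(x,S)-t,\ a-\|x^\star\|_\star\}\le d\big((x,x^\star),\partial f\big).$$

**Proof.** The left side is 1-Lipschitz in $(x,x^\star)$, so it suffices to show that it is non positive on $\partial f$. Let $x^\star\in\partial f(x)$ with $d(x,S)>t$, and let $s\in S$. By continuity, some $z=s+\lambda(x-s)$ with $0<\lambda<1$ has $d(z,S)=t$. Then $\|x-z\|\ge d(x,S)-t$, and
$$at\le f(z)-f(s)\le\lambda\big(f(x)-f(s)\big)\le\|x^\star\|_\star\|z-s\|\le\|x^\star\|_\star\big(\|x-s\|-d(x,S)+t\big).$$
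The infimum over $s\in S$ gives $a\le\|x^\star\|_\star$. □

**Theorem 3.2.** *Let $\{x_n\}$ be $\{f^n\}$-DS with $\|x_n\|\le\rho$ for some $\rho>0$, and assume $e_n:=e_\rho(\partial f^n,\partial f)\to0$.*

(i) *If $f$ is conditioned by $\psi$, and $\varphi$ is finite, continuous and strictly increasing on $[0,\bar t\,]$ for some $\bar t>0$, then for $n$ large enough*
$$d(x_n,S)\le e_n+\varphi^{-1}(\|x_n^\star\|_\star+e_n).$$

(ii) *If $f$ is conditioned by $\psi(t)=\gamma t$, $\gamma>0$, then $d(x_n,S)\le e_n$ for $n$ large enough. In particular, if $e_n=0$ eventually, then $x_n\in S$ eventually.*

(iii) *If $f$ is well posed, then $d(x_n,S)\to0$.*

**Proof.** Put $\alpha_n:=\|x_n^\star\|_\star+e_n$, which tends to $0$. Once $\|x_n^\star\|_\star\le\rho$, we have $d((x_n,x_n^\star),\partial f)\le e_n$. For any conditioning function and any $t>0$, lemma 3.1 with $\alpha_n<a\le\varphi(t)$ then gives
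$$\alpha_n<\varphi(t)\quad\Longrightarrow\quad d(x_n,S)\le e_n+t.\tag{1}$$

(i) Once $\alpha_n<\varphi(\bar t)$, let $t\downarrow\varphi^{-1}(\alpha_n)$ in (1).

(ii) Once $\alpha_n<\gamma$, let $t\downarrow0$ in (1). The last assertion holds because $S$ is closed.

(iii) Use the conditioning function $\psi(t):=\inf\{f(z)-\min f:\ d(z,S)=t\}$, with $\inf\emptyset=+\infty$. By the definition of well-posedness, $\psi(t)>0$ for $t>0$. So (1) gives $\limsup d(x_n,S)\le t$ for every $t>0$. □

**Remark 3.3.** Part (i) is proposition 3.3 of [5], and (ii) contains its proposition 3.8 and corollary 3.9. The proof in [5] passes from $\varphi(d)\le\alpha$ to $d\le\varphi^{-1}(\alpha)$. As nothing is assumed about $\varphi$ beyond $\bar t$, this requires $d\le\bar t$, which is not checked there. The question does not arise above, because (1) uses $\varphi$ only at the chosen $t$.

## 4. Penalization of convex programs

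Here $X$ is a real Hilbert space, identified with its dual, and $f_0,\dots,f_m:X\to\mathbb R$ are continuous convex functions. In the setting of [5], $X=\mathbb R^d$ and continuity is automatic. Let $f$ equal $f_0$ on
$$C:=\{x:\ f_i(x)\le0,\ i=1,\dots,m\}$$
and $+\infty$ elsewhere. For $0<r_n\to+\infty$, put
$$f_L^n:=f_0+r_n\sum_{i=1}^m f_i^+,\qquad f_Q^n:=f_0+\frac{r_n}2\sum_{i=1}^m(f_i^+)^2.$$
We assume Slater's condition: for some $\tilde x\in X$ and $\sigma>0$, $f_i(\tilde x)\le-\sigma$ for $i=1,\dots,m$. Fix $\tilde x^\star\in\partial f_0(\tilde x)$.

We use the existence of proximal points [7]: *if $g$ is proper, closed and convex, every $w\in X$ can be written $w=u+u^\star$ with $u^\star\in\partial g(u)$.* The point $u$ is the minimizer of $g+\frac12\|\cdot-w\|^2$.

**Theorem 4.1.** *Under the above assumptions, let $\rho>0$ and $M:=(2\rho+\|\tilde x+\tilde x^\star\|)^2/(4\sigma)$. Then:*

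(i) $\operatorname{haus}_\rho(\partial f_Q^n,\partial f)\le M/\sqrt{2r_n}$ *for all $n$;*

(ii) $(\partial f_L^n)_\rho=(\partial f)_\rho$, *and so* $\operatorname{haus}_\rho(\partial f_L^n,\partial f)=0$, *whenever $r_n\ge M$.*

**Proof.** Write either penalized function as $g=f_0+P$. Take a point of norm at most $\rho$ in one of the graphs $\partial f$, $\partial g$, and take the point of the other graph with the same sum of coordinates. In either order we obtain
$$(x,x^\star)\in\partial f,\qquad(y,y^\star)\in\partial g,\qquad x+x^\star=y+y^\star=:w,\qquad\|w\|\le2\rho.$$
Since $y^\star-x^\star=x-y$, the distance between these two points is $\|x-y\|$.

The convex function $h(z):=f_0(z)-f_0(x)-\langle x^\star,z-x\rangle$ is non negative on $C$, and the inequality $4\langle p,q\rangle\le\|p+q\|^2$ gives
$$h(\tilde x)\le\langle\tilde x^\star-x^\star,\tilde x-x\rangle\le\tfrac14\|\tilde x+\tilde x^\star-w\|^2\le\sigma M.$$
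Let $v:=\max_{1\le i\le m}f_i^+(y)$. By convexity of the $f_i$, the point $(\sigma y+v\tilde x)/(\sigma+v)$ lies in $C$. Hence $\sigma h(y)+v\,h(\tilde x)\ge0$, and so $-h(y)\le Mv$.

As $x\in C$, we have $P(x)=0$. The subgradient inequality $g(x)\ge g(y)+\langle y^\star,x-y\rangle$ therefore reads $-h(y)\ge P(y)+\|x-y\|^2$. Thus
$$\|x-y\|^2\le Mv-P(y).\tag{2}$$

(i) Here $P(y)\ge r_nv^2/2$, so the right side of (2) is at most $M^2/(2r_n)$.

(ii) Here $P(y)\ge r_nv\ge Mv$, so $(x,x^\star)=(y,y^\star)$. □

This contains theorem 4.4 of [5]. On $\mathbb R^d$, equivalence of norms carries the order $r_n^{-1/2}$ and the eventual equality over to any norm. Inserting theorem 4.1 into theorem 3.2 gives corollary 4.5 of [5] with explicit constants.

**Corollary 4.2.** *In the setting of theorem 4.1, let $\|x_n\|\le\rho$ and $\gamma>0$.*

(i) *If $\{x_n\}$ is $\{f_Q^n\}$-DS and $f$ is conditioned by $\gamma t^2$, then for $n$ large enough*
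$$d(x_n,S)\le\frac{\|x_n^\star\|}{\gamma}+\Big(1+\frac1\gamma\Big)\frac{M}{\sqrt{2r_n}}.$$

(ii) *If $\{x_n\}$ is $\{f_L^n\}$-DS and $f$ is conditioned by $\gamma t$, then $x_n\in S$ for $n$ large enough.*

## 5. Quasi Fejér sequences and norm convergence

**Definition 5.1.** Let $S$ be a non empty subset of a metric space. A sequence $\{x_n\}$ is *quasi Fejér monotone* with respect to $S$ ($S$-QFM) if, for some summable sequence $\epsilon_n\ge0$,
$$d(x_n,s)\le d(x_{n-1},s)+\epsilon_n\qquad\forall s\in S,\ n\ge1.$$

The next lemma is theorem 5.3 of [5]. Its proof is Lemaire's, included for completeness.

**Lemma 5.2.** *Let $S$ be a non empty closed subset of a complete metric space. An $S$-QFM sequence with $d(x_n,S)\to0$ converges to some $x_\infty\in S$, and*
$$d(x_n,x_\infty)\le2d(x_n,S)+\sum_{k>n}\epsilon_k.\tag{3}$$

**Proof.** For $j>n$ and $s\in S$,
$$d(x_n,x_j)\le d(x_n,s)+d(x_j,s)\le2d(x_n,s)+\sum_{k>n}\epsilon_k.$$
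So $d(x_n,x_j)$ is at most the right side of (3), which tends to $0$. The sequence is therefore Cauchy, its limit lies in the closed set $S$, and $j\to\infty$ gives (3). □

**Theorem 5.3.** *Let $X$ be a Banach space and $f,f^n$ proper closed convex functions on $X$. Assume that $f$ is well posed, with optimal set $S$, and that $e_\rho(\partial f^n,\partial f)\to0$ for every $\rho>0$. Then every $S$-QFM, $\{f^n\}$-DS sequence converges in norm to a minimizer of $f$.*

**Proof.** For $s\in S$ we have $\|x_n-s\|\le\|x_0-s\|+\sum_k\epsilon_k$, so the sequence is bounded. Theorem 3.2 (iii) gives $d(x_n,S)\to0$, and lemma 5.2 applies. □

This contains proposition 5.7 of [5], which assumes $\operatorname{haus}_\rho(\partial f^n,\partial f)\to0$ for every $\rho$.

## References

[1] H. Attouch, R. Wets: Quantitative stability of variational systems: I. The epigraphical distance, Trans. Amer. Math. Soc. 328, 1991, 695–729.

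[2] O. Cornejo, A. Jourani, C. Zălinescu: Conditioning and upper-Lipschitz inverse subdifferentials in nonsmooth optimization problems, J. Optim. Theory Appl. 95, 1997, 127–148.

[3] D. Davis, D. Drusvyatskiy: Graphical convergence of subgradients in nonconvex optimization and learning, arXiv:1810.07590, 2018.

[4] U. Kohlenbach, G. López-Acedo, A. Nicolae: Moduli of regularity and rates of convergence for Fejér monotone sequences, arXiv:1711.02130, 2017.

[5] B. Lemaire: Bounded diagonally stationary sequences in convex optimization, J. Convex Anal. 1, 1994, 75–86.

[6] G.J. Minty: Monotone (nonlinear) operators in Hilbert space, Duke Math. J. 29, 1962, 341–346.

[7] J.-J. Moreau: Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93, 1965, 273–299.

[8] J.O. Royset: Stability and error analysis for optimization and generalized equations, SIAM J. Optim. 30, 2020, 752–780.

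[9] C. Zălinescu: Convex Analysis in General Vector Spaces, World Scientific, 2002.

[10] W.I. Zangwill: Non-linear programming via penalty functions, Management Science 13, 1967, 344–358.
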